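\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\mi}{\mathsf{i}}
\newcommand{\mj}{\mathsf{j}}

\begin{document}

\title{Limits of Expurgation in Universal Codes for Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a sequence of fixed-composition codes for the two-user discrete
memoryless multiple-access channel universal if it is reliable on every channel
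whose rate pentagon, for that composition, has the rates in its interior. We
prove that such codes contain an explicit family of joint types at least as
often, to exponential order, as random codes do. Without time sharing, it
follows that the term $m=\min\{R_X,R_Y\}$ left by the partial expurgation of
Nazari, Anastasopoulos and Pradhan is optimal in all four of their constraints,
up to an error that vanishes with the largest letter probability. For codes
obeying the pair packing inequalities, and any fixed composition in which the
users are at times active together, the constraint on pairs is optimal at low
rates up to a factor $O(\log(1/m))$. On every channel with positive transition
probabilities, near any boundary point of the pentagon with both rates
positive, no universal code exceeds the Liu--Hughes exponent. Other codes can
exceed it by an unbounded factor. On a binary channel, at distance $\Delta$ from
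a boundary point of the capacity region, all universal codes have exponent
$O(\Delta^2)$, while the reliability function is $\Omega(\Delta^{4/3})$.
\end{abstract}

\section{Introduction}

The error probability of a code for a multiple-access channel (MAC) depends on
how the two codebooks lie relative to each other, and neither sender can
control this once the codebooks are fixed. A two-user discrete memoryless MAC
is a stochastic matrix\footnote{All alphabets are finite, logarithms are to
base 2, and $h$ is the binary entropy function. Mutual information is written
$I(X\wedge Y)$, and sequences of length $n$ are in boldface.}
$W:\X\times\Y\to\Z$, acting on sequences by
\begin{equation}
W^n(\mathbf z|\bx,\by)=\prod_{t=1}^nW(z_t|x_t,y_t).
\end{equation}
Its capacity region, found by Ahlswede~\cite{Ahl} and Liao~\cite{Liao}, is the
union over all compositions $P=P_UP_{X|U}P_{Y|U}$ of the pentagons
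\begin{subequations}\label{pentagon}
\begin{align}
0\le R_X&\le I(X\wedge Z|YU),\\
0\le R_Y&\le I(Y\wedge Z|XU),\\
R_X+R_Y&\le I(XY\wedge Z|U).
\end{align}
\end{subequations}
Inside a pentagon the error probability can be made to decay exponentially,
and one code can do this for all channels at once. We ask how good such a code
can be.

For a single sender, much of the answer is classical~\cite{CK}. A code of rate
$R$ can be expurgated until any two codewords have empirical mutual information
at most $R$. The same code attains the random coding exponent of its
composition on every channel. Above the critical rate this exponent meets the
sphere packing bound, so knowledge of the channel is of no use there, apart
from the choice of the composition.

For the MAC, universal exponents were obtained by Pokorny and
Wallmeier~\cite{PW} and by Liu and Hughes~\cite{LH}. Nazari, Anastasopoulos and
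Pradhan~\cite{NAP,NAP2} improved them by expurgating one of the two codebooks.
Their method does not remove all atypical pairs. Codewords of different users
may still have empirical mutual information up to
\begin{equation}
m\triangleq\min\{R_X,R_Y\},
\end{equation}
and the same term appears in their constraints on triples and quadruples. Haim,
Kochman and Erez~\cite{HKE} used linear codes to do better at low rates on
additive and nearly additive channels. Farkas and K\'oi~\cite{FK} found gains
in a different model, with controlled asynchronism. In the other direction,
Dueck's example~\cite{Dueck} shows that the bad pairs of a code cannot always
be removed. The sphere packing bounds of Haroutunian~\cite{Har} and of Nazari,
Pradhan and Anastasopoulos~\cite{NPA} account for atypical noise. The proof
in~\cite{NPA} also allows for atypical codeword pairs, but it has no lower bound
on their number and is evaluated only at the dominant joint type.

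In this work we supply such a lower bound for universal codes, and use it to
show how far the results of~\cite{NAP} can be improved. Our notion of
universality is weak. The error probability need only vanish whenever the rates
are interior to~\eqref{pentagon}, and the decoder may know the channel.
Theorem~\ref{forced} gives a family of joint types that no such code can make
exponentially rarer than a random code does. Theorem~\ref{penalty} deduces that,
without time sharing, $m$ is optimal in all the constraints of~\cite{NAP} in the
limit of small letter probabilities. It is exactly optimal in the constraint on
pairs if the users have the same composition and some function of the input has
entropy between the two rates. Theorem~\ref{lp} treats arbitrary compositions,
for codes obeying the pair packing inequalities of~\cite{NAP}. For uniform
binary inputs it shows that the first linear programming bound~\cite{MRRW} holds
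\emph{between} the two codebooks.

We then turn to exponents. Theorem~\ref{exact} shows that, on every positive
channel and near every boundary point of the pentagon with positive rates, the
Liu--Hughes exponent is the best exponent of a universal code.
Theorem~\ref{price} gives a binary channel on which this is an arbitrarily small
fraction of the reliability function, whatever composition is chosen. Thus
universality can be costly arbitrarily close to capacity. A cost of
universality of a different origin was recently found for classical-quantum
channels~\cite{WHMC}.

Section~\ref{prelim} fixes the terminology and recalls what we need
from~\cite{NAP}. Section~\ref{main} contains the results and their proofs.

\section{Preliminaries}\label{prelim}

We use the method of types as in~\cite{CK}, and $T_V$ denotes the set of tuples
of sequences with joint type $V$. Throughout, $P=P_UP_{X|U}P_{Y|U}$ and
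\begin{equation}\label{standing}
0<R_X<H_P(X|U),\qquad 0<R_Y<H_P(Y|U).
\end{equation}
No other rate pair is interior to a pentagon of $P$. A distribution $V$ is
\emph{admissible} if $V_{UX}=P_{UX}$ and $V_{UY}=P_{UY}$. Let $PW$ be the joint
distribution $P(u,x,y)W(z|x,y)$, let $R_{XY}\triangleq R_X+R_Y$, and put
\begin{gather*}
I_X(V)\triangleq I_V(X\wedge YZ|U),\qquad
I_Y(V)\triangleq I_V(Y\wedge XZ|U),\\
I_{XY}(V)\triangleq I_V(XY\wedge Z|U)+I_V(X\wedge Y|U).
\end{gather*}
The pentagon is given by $R_\beta\le I_\beta(PW)$ for $\beta=X,Y,XY$. The
exponent of~\cite{LH} is
\begin{equation}\label{LH}
E_r^L(R_X,R_Y,W,P)\triangleq\min_\beta\ \min_{V\text{ admissible}}
\ D(V\|PW)+|I_\beta(V)-R_\beta|^+ .
\end{equation}
For admissible $V$ we have
$D(V\|PW)=I_V(X\wedge Y|U)+D(V_{Z|UXY}\|W|V_{UXY})$.

\begin{definition}
A \emph{code sequence} with composition $P$ and rates $(R_X,R_Y)$ consists, for
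each $n$, of a sequence $\bu\in\U^n$ and codebooks
$\C_X=(\bx_1,\dots,\bx_{M_X})$ and $\C_Y=(\by_1,\dots,\by_{M_Y})$, with
$\frac1n\log M_X\to R_X$ and $\frac1n\log M_Y\to R_Y$. All pairs $(\bu,\bx_i)$
have the same joint type, which vanishes where $P_{UX}$ does and converges to
$P_{UX}$. The same holds for $(\bu,\by_j)$ and $P_{UY}$. We write $e_n(W)$ for
the average error probability under maximum likelihood decoding, and
\[
E(W)\triangleq\limsup_{n\to\infty}-\tfrac1n\log e_n(W).
\]
\end{definition}

\begin{definition}\label{univ}
A code sequence is \emph{universal} if $e_n(W)\to0$ for every MAC $W$, with any
finite output alphabet, such that $R_\beta<I_\beta(PW)$ for all three $\beta$.
\end{definition}

The fraction of codeword pairs with joint type $V_{UXY}$ is denoted by
\[
N(V)\triangleq\frac1{M_XM_Y}\sum_{i,j}1_{T_V}(\bu,\bx_i,\by_j).
\]

\begin{definition}
A code sequence obeys the \emph{pair packing inequalities} if, for some
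$\delta_n\to0$ and all joint types,
\begin{align}
N(V)&\le2^{-n[I_V(X\wedge Y|U)-\delta_n]},\label{cross}\\
\frac1{M_X^2}\sum_{i\ne k}1_{T_V}(\bu,\bx_i,\bx_k)
&\le2^{-n[I_V(X\wedge\tilde X|U)-\delta_n]},\label{self}
\end{align}
and the analogue of~\eqref{self} holds for $\C_Y$.
\end{definition}

\begin{definition}
A code sequence \emph{retains} an admissible $V_{UXY}$ if there are joint types
$V_n\to V$ with $N(V_n)\ge2^{-n[I_V(X\wedge Y|U)+o(1)]}$.
\end{definition}

By a diagonal argument, the set of retained distributions is closed.

Lemmas 3 and 4 and Theorems 1 and 2 of~\cite{NAP}, with their parameter $\delta$
tending to zero slowly, give a code sequence with the following properties (see
also~\cite{NAP2}). Its codebooks do not depend on the output alphabet, and
$e_n(W)\le2^{-n[E_r^L-o(1)]}$ for every $W$, so it is universal. It obeys the
pair packing inequalities, since~\eqref{self} follows by summing the packing
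inequality for triples over the types with a given marginal. Finally, for
$k\ne i$ and $l\ne j$, the joint type of $(\bu,\bx_i,\by_j,\bx_k,\by_l)$
satisfies, up to $o(1)$,
\begin{subequations}\label{four}
\begin{align}
I(X\wedge Y|U)&\le m,\label{c1}\\
I(X\wedge Y|U)+I(\tilde X\wedge XY|U)&\le R_X+m,\\
I(X\wedge Y|U)+I(\tilde Y\wedge XY|U)&\le R_Y+m,\\
I(X\wedge Y|U)+I(\tilde X\wedge\tilde Y|U)+I(\tilde X\tilde Y\wedge XY|U)
&\le R_X+R_Y+m.\label{c4}
\end{align}
\end{subequations}

We also use two standard results. \emph{Marton's inequality}~\cite{Marton}
states that if $Q$ is a product distribution on sequences of length $n$, then
any distribution $Q'$ can be coupled with $Q$ so that the expected Hamming
distance is at most $\sqrt{nD(Q'\|Q)}$. The \emph{two-constants
theorem}~\cite{Ransford}, applied to the unit disc slit along a closed interval
$J\subset(0,1)$ of positive length, gives an $\omega=\omega(J)\in(0,1)$ such
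that every polynomial $F$ satisfies
\begin{equation}\label{two}
|F(0)|\le\Big(\max_J|F|\Big)^{\omega}\Big(\max_{|z|\le1}|F(z)|\Big)^{1-\omega}.
\end{equation}

\section{Main result}\label{main}

A universal codebook achieves the mutual information of many auxiliary
channels, so its output through any of them is nearly memoryless. The outputs of
the two codebooks can therefore be matched with each other, and tracing the
matched outputs back to the inputs produces correlated codewords.
Lemma~\ref{noisy} describes the output of one codebook, and Lemma~\ref{coupling}
performs the matching. Part (a) of Lemma~\ref{noisy} is the theorem of Shamai and
Verd\'u on good codes~\cite{SV}, in the form that we need. It was combined with
transportation inequalities by Polyanskiy and Verd\'u~\cite{PV}. Finding close
codewords through a common noisy neighbor is the idea of the Elias bound.

Below, $\mi$ and $\mj$ are uniformly distributed messages. Given channels
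$K:\X\to\mathcal A$ and $L:\Y\to\mathcal B$, we extend $P$ by letting $A$ and $B$
be their outputs on the inputs $X$ and $Y$.

\begin{lemma}\label{noisy}
Consider a universal code sequence and a channel $K$ with
$I(X\wedge A|U)<R_X$. Let $\bA$ be the output of $K^n$ on the input
$\bX=\bx_{\mi}$.
\begin{itemize}
\item[(a)] $D\big(P_{\bA}\,\|\,P^n_{A|U}(\cdot|\bu)\big)=o(n)$.
\item[(b)] Let $\bG$ be any random sequence over a fixed finite alphabet such that
$\mi-\bA-\bG$ is a Markov chain. Then the joint type $\hat V$ of
$(\bu,\bA,\bG,\bX)$ satisfies
\[
\hat V(u,a,g,x)-\hat V(u,a,g)P(x|u,a)\to0\quad\text{in probability}.
\]
\end{itemize}
The same statements hold for $\C_Y$.
\end{lemma}

\begin{proof}
Let $X^\gamma$ equal $X$ with probability $\gamma$ and be erased otherwise. The
erasures are independent of everything else. We have
\[
I(X\wedge AX^\gamma|U)=I(X\wedge A|U)+\gamma H(X|AU),
\]
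and by~\eqref{standing} this equals $R_X$ at some $\gamma_0\in(0,1)$. Let
$d_n(\gamma)$ be the divergence of the law of $(\bA,\bX^\gamma)$ from
$P^n_{AX^\gamma|U}(\cdot|\bu)$. Averaging over $\mi$ the divergence of the
conditional law given $\mi$ from this product distribution gives
\begin{equation}\label{golden}
I(\mi\wedge\bA\bX^\gamma)+d_n(\gamma)=nI(X\wedge AX^\gamma|U)+o(n).
\end{equation}
For $\gamma>\gamma_0$, the rates are interior to the pentagon of the MAC with
output $(A,X^\gamma,Y)$, so its error probability vanishes. The second user's
codeword is independent of $(\mi,\bA,\bX^\gamma)$. Hence Fano's inequality gives
$I(\mi\wedge\bA\bX^\gamma)\ge nR_X-o(n)$. By data processing and~\eqref{golden},
\[
d_n(\gamma_0)\le d_n(\gamma)\le n(\gamma-\gamma_0)H(X|AU)+o(n).
\]
Letting $\gamma\downarrow\gamma_0$ shows that $d_n(\gamma_0)=o(n)$, and (a)
follows.

For (b), compare the true law of $(\bA,\bX^{\gamma_0},\bG)$ with a reference law,
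under which $(\bA,\bX^{\gamma_0})$ has the product distribution and $\bG$ is
produced from $\bA$ by the same kernel as before. The divergence between the two
is $d_n(\gamma_0)$. Let $f$ be the frequency of $(u,a,g,x)$ in
$(\bu,\bA,\bG,\bX^{\gamma_0})$, and let $\mathcal E$ be the event
\[
|f-\gamma_0\hat V(u,a,g)P(x|u,a)|>\epsilon .
\]
Under the reference law, given $(\bA,\bG)$, the letters of $\bX^{\gamma_0}$ are
independent, and the $t$-th equals $x$ with probability $\gamma_0P(x|u_t,A_t)$.
By Hoeffding's inequality, $\mathcal E$ has reference probability at most
$q_n=2e^{-2n\epsilon^2}$. By data processing, its true probability is at most
$(d_n(\gamma_0)+1)/\log(1/q_n)\to0$. Under the true law the erasures are
independent of $(\bX,\bA,\bG)$, so $f-\gamma_0\hat V(u,a,g,x)\to0$ in
probability as well. Dividing by $\gamma_0$ proves (b).
\end{proof}

Now choose channels $K$ and $L$ with
\begin{equation}\label{aux}
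I(X\wedge A|U)<R_X,\qquad I(Y\wedge B|U)<R_Y,
\end{equation}
and, for each $u$, any coupling $Q(a,b|u)$ of $P(a|u)$ and $P(b|u)$. Define
\begin{equation}\label{chain}
V(u,x,a,b,y)\triangleq P(u)\,Q(a,b|u)\,P(x|u,a)\,P(y|u,b).
\end{equation}
This distribution is admissible. When $A=B$, it is a decomposition of the kind
that defines Wyner's common information~\cite{Wyner}.

\begin{lemma}\label{coupling}
For a universal code sequence and $V$ as in \eqref{aux}--\eqref{chain}, there is
a joint distribution of $(\mi,\bA,\bB,\mj)$, with $\mi$ and $\mj$ each uniform,
such that the joint type of $(\bu,\bx_{\mi},\bA,\bB,\by_{\mj})$ tends to $V$ in
probability and
\begin{equation}\label{entropy}
H(\mi,\bA,\bB,\mj)\ge n\big[R_X+R_Y-I_V(X\wedge Y|U)+H_V(AB|UXY)\big]-o(n).
\end{equation}
This remains true if $\C_X$, or $\C_Y$, plays the role of both codebooks.
\end{lemma}

\begin{proof}
Let $(\bA^*,\bB^*)$ have distribution $Q^n(\cdot,\cdot|\bu)$. Let $\bA$ and $\bB$
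be the outputs of $K^n$ on $\bx_{\mi}$ and of $L^n$ on $\by_{\mj}$. By
Lemma~\ref{noisy}(a) and Marton's inequality, $\bA$ can be coupled with $\bA^*$,
and $\bB$ with $\bB^*$, at expected Hamming distance $o(n)$. Join these
distributions into the Markov chain
\[
\mi-\bA-\bA^*-\bB^*-\bB-\mj .
\]
The type of $(\bu,\bA^*,\bB^*)$ tends to $V_{UAB}$, and therefore so does that of
$(\bu,\bA,\bB)$. Apply Lemma~\ref{noisy}(b) first to $\C_Y$ with $\bG=\bA$, and
then to $\C_X$ with $\bG=(\bB,\by_{\mj})$. This shows that the full joint type
tends to $V$.

Fano's inequality, applied to each letter, gives $H(\bA^*\bB^*|\bA\bB)=o(n)$.
Hence $H(\bA\bB)\ge nH_V(AB|U)-o(n)$. By~\eqref{golden} with $\gamma=0$,
\[
H(\mi|\bA)\ge n[R_X-I(X\wedge A|U)]-o(n),
\]
and similarly for $H(\mj|\bB)$. By the Markov property, the left side
of~\eqref{entropy} is the sum of these three entropies. Finally,
\eqref{chain} implies
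\begin{align*}
&H_V(AB|U)-I(X\wedge A|U)-I(Y\wedge B|U)\\
&\qquad=H_V(ABXY|U)-H(X|U)-H(Y|U)\\
&\qquad=H_V(AB|UXY)-I_V(X\wedge Y|U),
\end{align*}
which proves~\eqref{entropy}. We used Lemma~\ref{noisy} for each codebook
separately and no relation between them, so the last statement holds too.
\end{proof}

\begin{theorem}\label{forced}
Every universal code sequence retains the marginal $V_{UXY}$ of every
distribution of the form \eqref{aux}--\eqref{chain}. In particular, if
\begin{equation}\label{lambda}
0<\lambda<\min\Big\{\frac{R_X}{H(X|U)},\frac{R_Y}{H(Y|U)}\Big\},
\end{equation}
then it retains every admissible $V_{UXY}$ with $V\ge(1-\lambda)P$ entrywise.
\end{theorem}

\begin{remark}
For these distributions, the exponent in the first packing inequality
\eqref{cross} cannot be increased by any universal construction, whether
expurgated, algebraic or otherwise.
\end{remark}

\begin{proof}
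Take the distribution of Lemma~\ref{coupling}. Choose $\epsilon_n\to0$ so slowly
that the set $\mathcal G$ of tuples $(i,\mathbf a,\mathbf b,j)$ whose joint type
is within $\epsilon_n$ of $V$ has probability tending to one. There are
$2^{O(n)}$ tuples in all, so
\[
\log|\mathcal G|\ge H(\mi,\bA,\bB,\mj)-o(n).
\]
Each pair $(i,j)$ occurs in at most $2^{nH_V(AB|UXY)+o(n)}$ members of
$\mathcal G$. By~\eqref{entropy}, at least $M_XM_Y2^{-nI_V(X\wedge Y|U)-o(n)}$
pairs occur. Their joint types are within $\epsilon_n$ of $V_{UXY}$, and there are
polynomially many types. This proves the first claim.

For the second, write $V=(1-\lambda)P+\lambda V'$, where $V'$ is admissible. Take
$A=X^\lambda$ and $B=Y^\lambda$, which satisfy~\eqref{aux}. Let $Q$ erase both
letters with probability $1-\lambda$, and otherwise draw them from $V'_{XY|U}$.
\end{proof}

We first apply this to the constraints~\eqref{four}.

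\begin{theorem}\label{penalty}
Let $|\U|=1$ and, without loss of generality, $R_X\le R_Y$.
\begin{itemize}
\item[(a)] Suppose that $P_X=P_Y$ and that $R_X\le H(g(Y))\le R_Y$ for some
function $g$. Then every universal code sequence retains a distribution with
$I_V(X\wedge Y)=m$.
\item[(b)] For every $\epsilon>0$ there is an $\eta=\eta(R_X,R_Y,\epsilon)>0$ with
the following property. If all letter probabilities of $P_X$ and $P_Y$ are at
most $\eta$, then every universal code sequence contains, for all large $n$,
codewords $\bx_i,\by_j,\bx_k,\by_l$ with $k\ne i$ and $l\ne j$ that violate all
four constraints~\eqref{four} with $m-\epsilon$ in place of $m$.
\end{itemize}
\end{theorem}

\begin{remark}
If $P_X=P_Y$ is supported on at least three letters, part (a) applies to a
nonempty open set of rate pairs. One may take $g$ to be the indicator of a letter.
\end{remark}

\begin{proof}
(a) Let $B=g(Y)$. Let $A$ equal $g(X)$ with some probability, and an independent
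copy of $g(X)$ otherwise. By continuity, this probability can be chosen so that
$I(X\wedge A)=R_X$. Since $A$ and $B$ have the same law, we may couple them by
$A=B$. Under~\eqref{chain} we then have $X-B-Y$ and $B=g(Y)$, so
$I_V(X\wedge Y)=I(X\wedge A)=m$. The inequalities~\eqref{aux} hold weakly. They
become strict if $A$ and $B$ are erased together with a small probability. The
claim follows from Theorem~\ref{forced}, since the retained set is closed.

(b) We may assume $\epsilon<m$. Fix distributions $Q_1$ and $Q_2$ on finite sets,
with entropies $R_X-\epsilon/6$ and $R_Y-\epsilon/6$. By grouping letters
greedily, we find functions $f(X)$ and $f'(Y)$ whose laws are within $O(\eta)$ of
$Q_1$, and a function $g(Y)$ whose law is within $O(\eta)$ of $Q_2$. For small
$\eta$, their entropies are below $R_X$, $R_X$ and $R_Y$ respectively. We use
Lemma~\ref{coupling} three times:
\begin{itemize}
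\item on $(\C_X,\C_Y)$, with $A=f(X)$ and $B=f'(Y)$ equal with probability
$1-O(\eta)$;
\item on $(\C_X,\C_X)$, with $f(X)=f(\tilde X)$;
\item on $(\C_Y,\C_Y)$, with $g(Y)=g(\tilde Y)$.
\end{itemize}
For small $\eta$, the three limiting types satisfy
\begin{equation}\label{three}
I(X\wedge Y)>m-\tfrac\epsilon4,\quad I(X\wedge\tilde X)>R_X-\tfrac\epsilon4,\quad
I(Y\wedge\tilde Y)>R_Y-\tfrac\epsilon4 .
\end{equation}
All messages in these couplings are uniform, so the couplings can be joined into
a chain $\mathsf k-\mi-\mj-\mathsf l$. With probability tending to one, the
resulting four codewords satisfy~\eqref{three}. In the second limiting type, $X$
and $\tilde X$ are conditionally independent given $f(X)$, and $H(X|f(X))>0$
by~\eqref{standing}. Thus $X\ne\tilde X$ with positive probability, and so
$\mathsf k\ne\mi$ with probability tending to one. Likewise $\mathsf l\ne\mj$.

The left side of~\eqref{c4} equals
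$I(X\wedge Y)+I(\tilde X\wedge XY)+I(\tilde Y\wedge XY\tilde X)$. Hence,
by~\eqref{three}, each left side in~\eqref{four} exceeds the corresponding right
side minus $3\epsilon/4$.
\end{proof}

For a fixed composition and low rates, Theorem~\ref{forced} is weaker. With
uniform binary inputs, equal rates and binary symmetric channels $K$ and $L$, it
gives pairs whose mutual information is only of order $m^2$. The next theorem
comes within a logarithmic factor of $m$. Its proof uses the square of a
low-degree polynomial, as do the proofs of the linear programming
bound~\cite{MRRW,NS}. Those proofs rest on the nonnegativity of the transform of a
distance distribution, which fails for distances between two different codes. We
replace it by analytic continuation, using~\eqref{two} in the manner of Borwein
and Erd\'elyi~\cite{BE}.

\begin{theorem}\label{lp}
Consider a code sequence that obeys the pair packing inequalities. Define
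$\tau\in(0,\frac12]$ by $h(\tau)=\min\{m,1\}$. Let $\phi(u,x)$ and $\psi(u,y)$ take
values in $[-1,1]$ and have conditional mean zero given $U$ under $P$. Then the
sequence retains
\begin{equation}
V_r(u,x,y)\triangleq P(u,x,y)\big[1+r\,\phi(u,x)\psi(u,y)\big]
\quad\text{for all }|r|\le2\sqrt{\tau(1-\tau)} .
\end{equation}
In particular, suppose that $m\le\frac12$ and that, for some $u$ with $P(u)>0$,
neither $X$ nor $Y$ is constant given $U=u$. Then the sequence retains a
distribution with
\begin{equation}\label{loggap}
I_V(X\wedge Y|U)\ge c_P\,\frac{m}{\log(1/m)},
\end{equation}
where $c_P>0$ depends only on $P$.
\end{theorem}

\begin{remark}
For uniform inputs on $\{-1,1\}$ and $|\U|=1$, take $\phi(x)=x$ and $\psi(y)=y$.
Every relative distance within $\sqrt{\tau(1-\tau)}$ of $\frac12$ then occurs
between the codebooks, up to $o(1)$, with its binomial exponent. The smallest of
these distances is the first bound of~\cite{MRRW} at rate $m$.
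\end{remark}

\begin{proof}
The retained set is closed and $\phi$ may be replaced by $-\phi$, so we assume
$0<r<2\sqrt{\tau(1-\tau)}$. Choose $\sigma<\tau$ with
$r_0\triangleq2\sqrt{\sigma(1-\sigma)}>r$.

For $\mathbf w\in\{-1,1\}^n$ and $S\subset\{1,\dots,n\}$, let
$\chi_S(\mathbf w)=\prod_{t\in S}w_t$. We write $\langle f\rangle$ for the uniform
average of a function $f$ on the cube. Put
\[
p_0(\mathbf w)=\prod_{t=1}^n\big(\sqrt{1-\sigma}+\sqrt\sigma\,w_t\big)
=\sum_S\sqrt{\sigma^{|S|}(1-\sigma)^{n-|S|}}\ \chi_S(\mathbf w),
\]
so that $p_0^2=\prod_t(1+r_0w_t)$. Write $p_0=p+p_1$, where $p$ consists of the
terms with $|S|\le\tau n$. By Parseval's identity, $\langle p_1^2\rangle$ is the
probability that a binomial $(n,\sigma)$ variable exceeds $\tau n$. It is
therefore at most $2^{-cn}$ for some $c>0$. The function
$\kappa\triangleq p^2=\sum_S\hat\kappa(S)\chi_S$ satisfies
\begin{equation}\label{kernel}
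\hat\kappa(S)\ge0,\qquad 1-2^{-cn}\le\langle\kappa\rangle\le1,\qquad
0\le\kappa\le2^{nm}.
\end{equation}
The last bound follows from the Cauchy--Schwarz inequality, because $p$ has at
most $2^{nh(\tau)}$ terms and the squares of its coefficients sum to at most one.

Let $\mi$ and $\mj$ be independent. Given $\mi$, draw $\bA\in\{-1,1\}^n$ with
independent letters of means $\phi(u_t,x_{\mi,t})$. Draw $\bB$ from $\by_{\mj}$ and
$\psi$ in the same way, and let $\bA'$ be an independent copy of $\bA$, with its
own message. Products of sign sequences are taken letter by letter. We claim that,
uniformly over permutation-invariant $f\ge0$,
\begin{equation}\label{dom}
\E f(\bA\bB)\le2^{o(n)}\langle f\rangle,\qquad
\E f(\bA\bA')\le\frac{\max f}{M_X}+2^{o(n)}\langle f\rangle .
\end{equation}
Indeed, the conditional expectation of $f(\bA\bB)$ given the messages depends only
on the joint type $V$ of $(\bu,\bx_{\mi},\by_{\mj})$. Suppose that the two words
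were instead drawn memorylessly from $P_{X|U}P_{Y|U}$, given $\bu$. Then each type
occurring in the code would have probability $2^{-n[I_V(X\wedge Y|U)+o(1)]}$, and
$\bA\bB$ would be uniform. Comparison with~\eqref{cross} gives the first
inequality. The second follows in the same way from~\eqref{self}, after separating
the event that the two messages coincide. Its analogue holds for $\bB$.

Let $a_S=\E\chi_S(\bA)$ and $b_S=\E\chi_S(\bB)$, and define the polynomial
\[
F(z)=\sum_S\hat\kappa(S)\,a_Sb_S\,z^{|S|}.
\]
By~\eqref{kernel} and~\eqref{dom},
$\sum_S\hat\kappa(S)a_S^2=\E\kappa(\bA\bA')\le2^{o(n)}$, and similarly for $b_S$.
Since $\hat\kappa\ge0$, the Cauchy--Schwarz inequality gives $|F(z)|\le2^{o(n)}$
for $|z|\le1$. Also $F(0)=\langle\kappa\rangle\to1$. Let $J\subset(0,1)$ be a short
closed interval around $r/r_0$. By~\eqref{two}, there are $s_n\in J$ with
$|F(s_n)|\ge2^{-o(n)}$.

For $0\le s\le1$, let $\mathsf N_s$ be the operator that multiplies $\chi_S$ by
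$s^{|S|}$. It averages over independent sign flips, so it preserves nonnegativity,
uniform averages and permutation invariance. We have
$F(s)=\E(\mathsf N_s\kappa)(\bA\bB)\ge0$. Moreover, $\kappa\le2p_0^2+2p_1^2$ and
$\mathsf N_sp_0^2=\prod_t(1+sr_0w_t)$. By~\eqref{dom}, the contribution of
$\mathsf N_sp_1^2$ is at most $2^{-cn+o(n)}$. With $r_n=s_nr_0$, we conclude that
\[
\frac1{M_XM_Y}\sum_{i,j}\prod_{t=1}^n
\big[1+r_n\phi(u_t,x_{i,t})\psi(u_t,y_{j,t})\big]\ge2^{-o(n)} .
\]
For a pair of type $V$, the product equals $2^{n[D(V\|P)-D(V\|V_{r_n})]}$, and
$D(V\|P)=I_V(X\wedge Y|U)+o(1)$. Hence some type $V$ satisfies
\[
N(V)\,2^{nI_V(X\wedge Y|U)}\ge2^{nD(V\|V_{r_n})-o(n)} .
\]
Together with~\eqref{cross}, this shows that $D(V\|V_{r_n})\to0$ and that
$N(V)\ge2^{-n[I_V(X\wedge Y|U)+o(1)]}$. Shrinking $J$ to the point $r/r_0$ proves
that $V_r$ is retained.

For~\eqref{loggap}, fix $\phi$ and $\psi$ with $\E_P|\phi\psi|>0$, and take
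$r^2=4\tau(1-\tau)\ge2\tau$. By Pinsker's inequality,
\[
I_{V_r}(X\wedge Y|U)=D(V_r\|P)\ge\tau\,(\E_P|\phi\psi|)^2/\ln2 .
\]
For $m\le\frac12$, the number $\tau=h^{-1}(m)$ is at least a constant multiple of
$m/\log(1/m)$.
\end{proof}

We now pass from joint types to error probabilities. The next lemma is the
shell-counting argument of~\cite[Appendix A.1]{NPA}, applied to a retained
distribution.

\begin{lemma}\label{sp}
Let $W$ be any MAC. If a code sequence retains the marginal $V_{UXY}$ of
$V_{UXYZ}$, and $I_\beta(V)<R_\beta$ for some $\beta$, then $E(W)\le D(V\|PW)$.
\end{lemma}

\begin{proof}
Assume that the divergence is finite. Take types $V_n\to V_{UXY}$ as in the
definition of a retained distribution. Extend them to joint types on
$\U\times\X\times\Y\times\Z$ that converge to $V$ and vanish wherever $W$ does. For
each pair $(i,j)$ of type $V_n$, let $T_{ij}\subset\Z^n$ be the set of outputs that
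complete it to the extended type. These sets have a common size
$2^{nH_V(Z|UXY)+o(n)}$. Given $(i,j)$, the elements of $T_{ij}$ are equally likely,
and their total probability is $2^{-nD(V_{Z|UXY}\|W|V_{UXY})+o(n)}$.

The decoding sets $D_{ij}$ are disjoint. Counting outputs with $j$ fixed, with $i$
fixed, or with neither fixed, we obtain
\[
\sum_{i,j}|T_{ij}\cap D_{ij}|\le2^{o(n)}
\min\big\{M_Y2^{nH_V(Z|UY)},\,M_X2^{nH_V(Z|UX)},\,2^{nH_V(Z|U)}\big\}.
\]
After division by $\sum_{i,j}|T_{ij}|$, the three bounds are at most
$2^{n[I_\beta(V)-R_\beta]+o(n)}$ for $\beta=X,Y,XY$. One of these tends to zero.
Therefore
\[
e_n(W)\ge\tfrac12N(V_n)\,2^{-nD(V_{Z|UXY}\|W|V_{UXY})-o(n)}
\ge2^{-nD(V\|PW)-o(n)}.\qedhere
\]
\end{proof}

Define the information densities
\[
\imath_X=\log\frac{W(z|x,y)}{PW(z|u,y)},\quad
\imath_Y=\log\frac{W(z|x,y)}{PW(z|u,x)},\quad
\imath_{XY}=\log\frac{W(z|x,y)}{PW(z|u)} .
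\]
We call $\beta$ \emph{nondegenerate} if $\imath_\beta$ is not of the form
$f(u,x)+g(u,y)$ on the support of $PW$.

\begin{theorem}\label{exact}
Fix $P$ and $W$. Let $R^0$ be a boundary point of the pentagon that
satisfies~\eqref{standing}, and suppose that every $\beta$ with
$R^0_\beta=I_\beta(PW)$ is nondegenerate. Then, for all $(R_X,R_Y)$ in a
neighborhood of $R^0$,
\begin{equation}
\max E(W)=E_r^L(R_X,R_Y,W,P),
\end{equation}
where the maximum is over all universal code sequences with composition $P$ and
these rates.
\end{theorem}

\begin{remark}
If all entries of $W$ are positive, the hypotheses hold at every boundary point
with positive rates. Indeed, an $\imath_\beta$ that does not depend on $z$ is then
zero, which gives $I_\beta(PW)=0$. Also, neither input is determined by the
remaining variables, which gives~\eqref{standing}.
\end{remark}

\begin{proof}
The codes of~\cite{NAP} attain $E_r^L$, so only the upper bound is needed. Let
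$(\beta,V^*)$ attain the minimum in~\eqref{LH}. The choice $V=PW$ shows that
$E_r^L\to0$ as the rates tend to $R^0$. Hence $V^*\to PW$, and for rates close
enough to $R^0$ the index $\beta$ satisfies $R^0_\beta=I_\beta(PW)$.

Consider the real functions $\Xi$ on the support of $PW$ whose $UX$- and
$UY$-marginals are zero. Their orthogonal complement consists of the functions
$f(u,x)+g(u,y)$. Near $PW$, both $I_\beta$ and $D(\cdot\|PW)$ are smooth along these
directions. At $PW$, their derivatives in the direction $\Xi$ are
$\sum\Xi\,\imath_\beta$ and $0$. By nondegeneracy, we can fix $\Xi$ with
$\sum\Xi\,\imath_\beta=-1$. Then both $I_\beta$ and $D(\cdot\|PW)+I_\beta$ have
negative derivative along $\Xi$ throughout a neighborhood of $PW$, which contains
$V^*$ for rates close to $R^0$.

If $I_\beta(V^*)>R_\beta$, a small step along $\Xi$ would decrease the objective
in~\eqref{LH}. So $I_\beta(V^*)\le R_\beta$, and $E_r^L=D(V^*\|PW)$. For small $t>0$,
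the admissible distribution $V=V^*+t\Xi$ has $I_\beta(V)<R_\beta$. Fix $\lambda$
satisfying~\eqref{lambda} throughout a neighborhood of $R^0$. Since $V^*\to PW$, we
have $V_{UXY}\ge(1-\lambda)P$ for rates close to $R^0$ and small $t$.
Theorem~\ref{forced} and Lemma~\ref{sp} give $E(W)\le D(V^*+t\Xi\|PW)$. Letting
$t\to0$ completes the proof.
\end{proof}

In this range of rates, then, no universal code improves on the codes
of~\cite{NAP}. In the following, we show that a code designed for the channel can
be far better. Let $\X=\Y=\Z=\{-1,1\}$, and let $W_0$ output one of its two inputs,
chosen by a fair coin:
\begin{equation}
W_0(z|x,y)=\tfrac12+\tfrac14z(x+y).
\end{equation}
As the proof below shows, $(\frac14,\frac14)$ is on the boundary of its capacity
region.

\begin{theorem}\label{price}
There are constants $c,\Delta_0>0$ such that the following holds for
$0<\Delta<\Delta_0$ and $R_X=R_Y=\frac14-\Delta$.
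\begin{itemize}
\item[(a)] For every $\U$ and $P$, every universal code sequence has
$E(W_0)\le37\Delta^2$.
\item[(b)] There are codes with these rates whose average error probability on
$W_0$ is at most $2^{-cn\Delta^{4/3}}$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $p=\E[X|U]$ and $q=\E[Y|U]$. For any admissible $V_{UXY}$ followed by $W_0$,
\begin{equation}\label{sum}
I_V(XY\wedge Z|U)=\E\,h\big(\tfrac12+\tfrac{p+q}4\big)-V(X\ne Y).
\end{equation}
For $V=P$ the last term is $\E(1-pq)/2$. By Pinsker's inequality and
$1/\ln2>1.4$,
\[
I_{XY}(PW_0)\le\frac12-\E\Big[\frac{(p+q)^2}{8\ln2}-\frac{(p+q)^2-(p-q)^2}8\Big]
\le\frac12-\frac{\E(p^2+q^2)}{10}.
\]
If $\E(p^2+q^2)>20\Delta$, then Theorem~\ref{forced} and Lemma~\ref{sp}, with
$V=PW_0$, give $E(W_0)=0$.

Otherwise, let $V'$ be the admissible distribution that maximizes the probability of
$X\ne Y$. Then
\[
V'(X\ne Y)-P(X\ne Y)=\tfrac12\,\E\big[1-|p+q|+pq\big]\ge\tfrac12-O(\sqrt\Delta),
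\]
with an absolute implied constant. Put $\lambda=5\Delta$ and
$V=(1-\lambda)P+\lambda V'$. The input entropies are at most one, so
\eqref{lambda} holds for small $\Delta$, and $V$ is retained. Given $U=u$, the
$\chi^2$-divergence of $V'$ from $P$ is the squared correlation coefficient of two
binary variables, or zero if one of them is constant. It is thus at most one, and
\[
I_V(X\wedge Y|U)\le\lambda^2/\ln2\le37\Delta^2 .
\]
By~\eqref{sum}, for small $\Delta$,
\[
I_{XY}(VW_0)\le\tfrac12-\tfrac52\Delta+O(\Delta^{3/2})<R_X+R_Y .
\]
Lemma~\ref{sp} now gives $E(W_0)\le D(VW_0\|PW_0)=I_V(X\wedge Y|U)\le37\Delta^2$.

(b) We use Gallager's random coding bound~\cite{Gal}. Suppose that the codewords are
drawn independently, with independent letters, for independent uses of possibly
different channels. For any $\rho_X,\rho_Y,\rho_{XY}\in[0,1]$, the expected error
probability is at most
\[
\sum_\beta M_\beta^{\rho_\beta}\,2^{-\sum_tE^{(t)}_{0,\beta}(\rho_\beta)},
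\qquad M_{XY}=M_XM_Y .
\]
Here, for each use,
\begin{align*}
E_{0,XY}(\rho)&=-\log\sum_z\Big[\sum_{x,y}P(x)P(y)
W(z|x,y)^{\frac1{1+\rho}}\Big]^{1+\rho},\\
E_{0,X}(\rho)&=-\log\sum_{y,z}P(y)\Big[\sum_xP(x)
W(z|x,y)^{\frac1{1+\rho}}\Big]^{1+\rho},
\end{align*}
and $E_{0,Y}$ is defined symmetrically. These functions are smooth and vanish at
zero, where their slopes are the mutual informations in~\eqref{pentagon}.

On a fraction $\mu$ of the positions, both users send independent uniform signs. The
slopes are $\frac12$ for $\beta=XY$ and $h(\frac14)-\frac12=\frac14+\gamma$ for
$\beta=X,Y$, where $\gamma>0.06$.

Group the remaining positions into blocks of two. In each block the users send
$(a,a)$ and $(b,-b)$, where $a$ and $b$ are uniform signs. This is a binary analogue
of frequency division on the Gaussian MAC. The inputs agree in exactly one position
of the block. The output is $(a,\ast)$ if $a=b$ and $(\ast,a)$ if $a\ne b$, where
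$\ast$ is a uniform sign. Each of the four outputs thus arises from exactly two of
the four input pairs, with probability $\frac12$ from each. Consequently
$E_{0,XY}(\rho)=\rho$ for a block, with no quadratic term. Given either of $a,b$, the
other passes through a binary erasure channel with erasure probability $\frac12$. So
the other two slopes are $\frac12$ per block.

Choose $C\ge1$ so that each of these six functions is at least its tangent at zero
minus $C\rho^2$ on $[0,1]$. Up to $o(1)$, the exponents of the three terms in
Gallager's bound are then at least
\[
2\Delta\rho-C\mu\rho^2\quad(\beta=XY),\qquad
\gamma\mu\rho-C\rho^2\quad(\beta=X,Y).
\]
Take $\mu=\Delta^{2/3}$, $\rho_{XY}=\Delta^{1/3}/C$ and
$\rho_X=\rho_Y=\gamma\mu/(2C)$. The two expressions become $\Delta^{4/3}/C$ and
$\gamma^2\Delta^{4/3}/(4C)$. This proves (b) with $c=\gamma^2/(5C)$.
\end{proof}

Let us compare the last theorem with point to point communication. There, a code of
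fixed composition has only one input type, and above the critical rate its errors are
caused by atypical noise, which no code can prevent. On $W_0$, the errors counted in
part (a) occur with typical noise, when the two codewords disagree too often. The
codes of part (b) suppress this event by making the codebooks orthogonal on most
positions. Theorem~\ref{forced} shows that a universal code cannot do so.

Two questions remain open. We have not determined the best universal exponent far
from the boundary of the pentagon, and there is a logarithmic gap
between~\eqref{loggap} and~\eqref{c1}. The second question is tied to a classical one.
A balanced binary code whose distance distribution is at most binomial, to
exponential order, splits into two halves that obey the pair packing inequalities.
Extending Theorem~\ref{lp} to all $V$ with $I_V(X\wedge Y)\le m$ would therefore show
that no such code exceeds the Gilbert--Varshamov bound. We have not tried to carry
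over the recent improvements of~\cite{MRRW} discussed in~\cite{Barg}.

\end{document}
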